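# One Download Order for Every Budget: Optimal Change Detection using Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crawler holds copies of $n$ pages and learns whether a page has changed only by downloading it. Cho and Ntoulas proposed to sample each site and then favor the sites that look most changed. They left open how to choose among different groupings of the pages and how to combine sampling with change-frequency estimates. We answer both questions for a download cycle with unit costs and an arbitrary set of changes, fixed during the cycle. Given any finite family $\mathcal H$ of candidate download plans, our policy produces one download order without knowing its budget. With high probability, *for every $R$ at once*, the first $R$ downloads detect at least
$$\mathrm{OPT}(R)-O\Big(\sqrt{\mathrm{OPT}(R)\,(n/R)\log(n|\mathcal H|)}\Big)$$
changes, where $\mathrm{OPT}(R)$ is the yield of the best plan for budget $R$ in hindsight. The plans may overlap, and the best plans for different budgets need not be nested. In the worst case over families, this loss is optimal up to a constant factor, even among policies that know $R$. The lower bound covers $R\le n/2$, at least $(80n)^2$ plans, and all yields between order $(n/R)\log|\mathcal H|$ and $R$. For site groupings, directory trees and frequency rankings, the policy needs polynomially many arithmetic operations.

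## 1 Introduction

A Web archive or a search engine can revisit only part of its collection in one download cycle, and every download of an unchanged page is wasted. Cho and Ntoulas [4] showed that a few samples can direct the remaining downloads very effectively. Their greedy policy samples each site and then downloads whole sites, starting with the most promising one.

That policy depends on two decisions made before the first download.

The first decision is which pages belong together. In one cycle the changes may follow sites, and in the next they may follow directories or topics. The change history may also be a better guide than any grouping. Reference [4] closes by asking which grouping to use and when to switch to the history.

The second decision is the budget. The recommended sample size of the greedy policy and the threshold of the adaptive policy in [4] are both computed from it. Yet a crawler may not know when its download window will close. Even if it does, its users benefit when changes are found early.

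In this paper we ask what it costs to make neither decision. Can one download order be nearly as good, at every length, as the best use of any candidate grouping or ranking for that length?

There are two difficulties. A download cannot be repeated for profit or taken back, so the sets downloaded at different budgets are nested, while the best plans are not. In addition, a sample that is needed for a large budget may be pure waste for a small one, and it is charged to both.

We show that such an order can be learned from the downloads alone. Its worst-case loss has the same order as the loss that is unavoidable for a single known budget, in the parameter range stated in the abstract. The main idea is *random postponement*. The policy lowers a threshold step by step and moves each page to a uniformly random level between a forecast and the current threshold. It downloads the page when the draw is the current level.

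The paper is organized as follows:

- In Section 2, we define download plans and the loss of a policy. We also show by example why following the best plan is not enough.
- In the first half of Section 3, we present the *sweep* policy and state its guarantee for all budgets (Theorem 1).
- In the second half of Section 3, we give the matching lower bound (Theorem 2). We also show that two-stage policies, including the greedy policy, lose polynomially more in the worst case (Theorem 3).
- In Section 4, we apply the results to groupings, directories, change frequencies and freshness.

## 2 Framework

We consider one download cycle over a set $U$ of $n\ge2$ pages. Page $i$ has an unknown value $x_i\in[0,1]$. In the basic case, $x_i=1$ if the page has changed and $x_i=0$ otherwise. Fractional values express importance weights. We write $x(A)=\sum_{i\in A}x_i$.

The vector $x$ is fixed when the cycle starts and is otherwise arbitrary. In particular, it may depend on everything the crawler did in earlier cycles. As in [4], sampling a page and downloading it are the same operation, with unit cost.

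### 2.1 Download policies and plans

A *policy* downloads distinct pages one at a time and sees $x_i$ when it downloads $i$. It may use randomness and all earlier observations. We let $D_R$ be the set of its first $R$ downloads, and we call $r=R/n$ the resource ratio.

A *plan* is a subset $h\subseteq U$. The crawler is given a finite list $\mathcal H$ of plans, which contains the empty plan and may contain repetitions. Typical plans are:

1. *Group-based*: a union of groups from some grouping, such as sites or content clusters.
2. *Directory-based*: a union of a few directories, at any depths.
3. *Change-frequency-based*: a prefix of a ranking computed from the change history.

### 2.2 Evaluation metrics

The benchmark for budget $R$ knows $x$ and may mix plans:
$$\mathrm{OPT}(R)=\max\Big\{\sum_h\alpha_h\,x(h)\ :\ \alpha\text{ is a probability distribution on }\mathcal H,\ \ \sum_h\alpha_h|h|\le R\Big\}.$$
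Thus $\mathrm{OPT}(R)\le R$, and $\mathrm{OPT}(R)\ge x(h)$ for every plan of at most $R$ pages. The *loss* of a policy is
$$\mathrm{Loss}(R)=\mathrm{OPT}(R)-x(D_R).$$
For binary $x$, the quantity $\mathrm{Loss}(R)/R$ is the shortfall in the *ChangeRatio* metric of [4].

The *oracle greedy* policy of [4] downloads groups in decreasing order of their true change fractions. It spends any remainder on random pages of the next group. If $\mathcal H$ contains all unions of the groups, then $\mathrm{OPT}(R)$ is at least the expected yield of this policy, because we can mix two consecutive prefixes of its group order.

It is not obvious that one order can have small loss for all $R$, even when the yield of every plan is known.

**Example 1** Directory $A$ has 300 pages, all changed. Directory $B$ has 100 pages, none changed. Directory $C$ has 600 pages, a random half of them changed. The plans are $h_1=A\cup B$ and $h_2=A\cup C$. They yield 300 changes at $R=400$ and 600 changes at $R=900$, respectively.

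If we finish the denser plan $h_1$ first, we expect only 550 changes at $R=900$. If we start with $h_2$ in random order, we expect only 267 changes at $R=400$. Both gaps grow linearly when the example is scaled up. The order $A,C,B$ meets both benchmarks, but it starts with $h_1\cap h_2$, which is not a plan. □

A good policy must therefore leave the family. We cannot simply treat every intersection pattern of the plans as a site, because a family of modest size can separate all $n$ pages from one another.

## 3 Sampling for all budgets

### 3.1 The sweep policy

Fix a failure probability $\delta\in(0,1)$ and let
$$L=\ln\frac{4n|\mathcal H|}{\delta},\qquad K=\Big\lceil\sqrt{n/L}\,\Big\rceil,\qquad \theta_k=(k/K)^2\quad(0\le k\le K).$$
If $L\ge n$, the policy uses an arbitrary order. We now assume $L<n$, so that $K\ge2$.

| Notation | Meaning |
|---|---|
| $n$, $R$, $r$ | Number of pages, budget, and $R/n$ |
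| $x_i$ | Value of page $i$ |
| $\mathcal H$ | Family of plans |
| $D_R$ | First $R$ downloads |
| $L$ | $\ln(4n\lvert\mathcal H\rvert/\delta)$ |
| $\theta_k$ | Threshold of level $k$ |
| $j$, $v$, $\ell$ | Current phase, forecast, and drawn level |
| $W^+_{k,h}$, $W^-_{k,h}$ | Up and down accounts |

Table 1: Main symbols.

The policy runs in phases $j=K-1,\dots,1$. Every page waits at some level, and phase $j$ *visits* the pages waiting at level $j$. A visit starts with a *forecast* $v\in\{1,\dots,j\}$. Informally, the forecast says that pages like this one have average value between $\theta_{v-1}$ and $\theta_v$, or possibly more if $v=j$. A visit uses download resources only if it ends in a download.

To make forecasts, the policy keeps two accounts for every level $k\in\{2,\dots,K\}$ and every plan $h$. Each account bets against the forecasts. During a visit to page $i$ in phase $j$, the rules are as follows, with $z^+=\max(z,0)$.

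- The *up account* $W^+_{k,h}$ is *active* if $k\le j$ and $i\in h$. Its factor is
$$1+(k/v-1)^+\,(x_i-\theta_v).$$
It grows when the policy underrates pages that $h$ would download.
- The *down account* $W^-_{k,h}$ is *active* if $k\le j$ and $i\notin h$, and also whenever $k=j+1$. Its factor is
$$1+(\theta_{v-1}-x_i)/k.$$
It grows when the policy overrates the pages it downloads.

An up factor is at least $1-(k-v)^+v/K^2\ge3/4$, and a down factor is at least $1/2$. Hence all accounts stay positive.

**Algorithm 3.1 Sweep policy**

**Parameters:** the family $\mathcal H$ and the failure probability $\delta$

**Procedure**

1. Put every page at level $K-1$. Set every account to 1.
2. For $j=K-1,\dots,1$, visit each page $i$ waiting at level $j$, in any fixed order:
   - (a) Draw $v=\mathrm{Forecast}(i,j)$.
   - (b) Draw $\ell$ uniformly from $\{v,v+1,\dots,j\}$.
   - (c) If $\ell<j$, move $i$ to level $\ell$. No account changes.
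   - (d) If $\ell=j$, download $i$ and multiply each active account by its factor.

**Forecast**$(i,j)$

1. For $v=1,\dots,j$, compute
$$P(v)=\sum_{\text{active up}}(k/v-1)^+\,W^+_{k,h},\qquad Q=\sum_{\text{active down}}\frac{W^-_{k,h}}{k},\qquad \sigma(v)=\frac{P(v)-Q}{j-v+1}.$$
2. Let $u$ be the least $v$ with $\sigma(v)\le0$. It exists because $P(j)=0$.
3. If $u=1$, return 1. Otherwise, return $u-1$ with probability $\dfrac{-\sigma(u)}{\sigma(u-1)-\sigma(u)}$, and return $u$ with the remaining probability.

In phase 1 we always have $\ell=j$, so every page is eventually downloaded. There are at most $n(K-1)$ visits. The budget appears nowhere in the algorithm: the crawler stops when its resources run out.

### 3.2 Loss of the sweep policy

**Theorem 1 (One order for every budget)** *For every finite family $\mathcal H$, every fixed $x\in[0,1]^n$ and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $R=1,\dots,n$ simultaneously, the sweep policy has*
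$$\mathrm{Loss}(R)\ \le\ 71\sqrt{\frac{\mathrm{OPT}(R)\,L}{r}}\ \le\ 71\sqrt{nL}.$$ □

**Proof** See Appendix A. ■

The result has three ingredients.

First, the forecast is chosen so that the total of all accounts does not grow in expectation, whatever $x_i$ is. No account becomes very large, so no plan exposes a large forecasting error on the downloaded pages.

Second, the downloaded pages stand in for the postponed ones. Consider a level $k$ with $v<k\le j$. A visit is exactly $k-v$ times as likely to postpone the page below level $k$ as to download it. One observation therefore represents $k-v$ postponed pages. This estimate is noisy when $k-v$ is large, but then the forecast is far below $\theta_k$, and the distance absorbs the noise.

Third, the same ratio pays for the samples. A download with forecast $v$ wastes about $\theta_k-\theta_v$ when judged at threshold $\theta_k$, and this amount is roughly proportional to $k-v$. We can therefore charge the expected waste to the event that the page drops below level $k$. That event happens at most once per page, however many visits there are. The charge works for every $k$ at once, so serving all budgets does not multiply the sampling cost by the number of levels.

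The quadratic spacing of the thresholds makes the bound improve when changes are rare.

### 3.3 Optimal loss

A policy that knows its budget could concentrate its samples near a single threshold. The next theorem shows that, in the worst case, this gains at most a constant factor.

**Theorem 2 (Lower bound for each budget)** *Let $R$ and $J$ be integers with $1\le R\le n/2$ and $J\ge(80n)^2$, and let $(\ln J)/r\le V\le R$. There is a family consisting of the empty plan and $J$ plans of size $R$ with the following property. For every policy, even one that knows $R$ and $V$, some $x\in\{0,1\}^n$ has $\mathrm{OPT}(R)\le V$ and*
$$\mathbb E\,\mathrm{Loss}(R)\ \ge\ \frac1{300}\sqrt{\frac{V\ln J}{r}}.$$ □

**Proof** See Appendix A. ■

At the lower end, $V=(\ln J)/r$, the loss is already a constant fraction of $V$. Below that point, Theorem 1 says no more than the trivial bound $\mathrm{Loss}(R)\le\mathrm{OPT}(R)$.

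**Corollary 1** *In the range of Theorem 2, the minimax expected loss, for the worst family of $J$ non-empty plans and over inputs with $\mathrm{OPT}(R)\le V$, is $\Theta\big(\sqrt{V\ln J/r}\big)$. The sweep policy attains this order without knowing $R$ or $V$.* □

**Proof** Apply Theorem 1 with $\delta=1/n$. Then $L=\ln(4n^2(J+1))\le2\ln J$. The failure event adds at most $V/n\le1$ to the expected loss. Theorem 2 gives the other direction. ■

### 3.4 Are two stages enough?

A *two-stage* policy chooses a sample set before seeing any values. It observes the samples and then chooses all its remaining downloads. The greedy and proportional policies of [4] are of this kind, for every sample size.

**Theorem 3 (Two-stage policies)** *Suppose there are $M$ sites of $N$ pages each, with $M$ even. Let $R=n/2$, and let $\mathcal H$ consist of all unions of sites. Every two-stage policy has $\mathbb E\,\mathrm{Loss}(R)\ge MN^{2/3}/32$ for some $x\in\{0,1\}^n$.* □

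**Proof** See Appendix A. ■

For the same family, the sweep policy with $\delta=1/n$ has expected loss $O(M\sqrt N)$ at every budget, provided that $M\ge\ln n$. Theorem 3 does not conflict with the sample-size analysis in [4], which assumes a fixed, well-behaved density of change fractions.

## 4 Applications

### 4.1 Groupings, directories and change frequencies

We now return to the two closing questions of [4]. A *directory tree* is a rooted tree whose leaves are the pages and whose internal nodes have at least two children.

**Corollary 2** *Suppose we are given $G\ge1$ groupings with at most $M$ groups each, $F\ge1$ rankings, a directory tree, and an integer $d\le n$. There is a family for which Theorem 1 holds with*
$$L=O\big(M+d\log n+\log(GFn/\delta)\big),$$
*and for which $\mathrm{OPT}(R)$ is, for every $R$, at least each of the following:*

1. *the expected yield of the oracle greedy policy under any of the groupings;*
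2. *the yield of the first $R$ pages of any of the rankings;*
3. *the yield of any union of at most $d$ subtrees that has at most $R$ pages.*

*On this family, the sweep policy uses a number of arithmetic operations polynomial in $n$, $G$ and $F$.* □

**Proof** List all unions of groups within each grouping and all prefixes of each ranking. Also list one plan for each set of at most $d$ tree nodes, none of which is an ancestor of another. This gives at most $G2^M+Fn+(2n)^d$ plans, which proves the claims about $L$ and $\mathrm{OPT}$.

For a fixed level and a fixed account type, the account of $h$ always has the form $c\prod_{i\in h}w_i$. Here $c$ and the $w_i$ are positive, easily maintained, and independent of $h$. (A factor that applies only when $i\notin h$ is put into $c$, and its inverse is put into $w_i$.) So it suffices to evaluate $\sum_h\prod_{i\in h}w_i$. Setting $w_i=0$ restricts the sum to plans without $i$, and subtraction gives the sum over plans with $i$.

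For a ranking, the sum has $n$ terms. For a grouping, it equals $\prod_g\big(1+\prod_{i\in g}w_i\big)$, where $g$ ranges over the groups. For the tree, compute from the leaves upward the polynomials
$$Z_a(z)=z\prod_{i\text{ in the subtree of }a}w_i\ +\prod_{a'\text{ child of }a}Z_{a'}(z),$$
where an empty product is 1. Then add the coefficients of degree at most $d$ at the root. ■

So the crawler need not select a grouping, and it need not select a moment to switch to the frequency-based ranking. In each cycle it can list all the candidates and pay only for the logarithm of their number.

Theorem 1 also covers implicit families, though without the efficiency claim. If the plans are distinct and have VC dimension $d\ge1$, Sauer's lemma gives $|\mathcal H|\le(en/d)^d$. The loss is then $O\big(\sqrt{n(d\log(en/d)+\log(n/\delta))}\big)$ at all budgets. Thresholded linear scores of page features are an example.

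### 4.2 Freshness during a cycle

Let $x_i\in\{0,1\}$ indicate that the local copy of page $i$ is stale, and suppose that the sources do not change during the cycle. After $R$ downloads, the fraction of fresh copies is
$$1-\frac{x(U)-x(D_R)}{n}.$$
By Theorem 1, with probability at least $1-\delta$, this fraction is never more than $71\sqrt{L/n}$ below what the best plan for that moment would give. The same bound therefore holds for every weighted time average of freshness over the cycle. A guarantee for the final budget alone would not imply this.

## 5 Related work

The problem, the cost model and the oracle greedy benchmark come from Cho and Ntoulas [4]. Tan et al. [19] compare sampling by directories, links and content experimentally. References [13, 20] prove regret bounds for learning refresh rates over time, which is complementary to ordering the downloads within a cycle.

Finding many positives in a finite pool is known as *active search* [8]. Xu et al. [22] prove Bayesian regret bounds under generalized linear, low-rank and graph models. Gaucher [9] studies arms that can be pulled once, with a known budget. For one-dimensional covariates and a budget proportional to $n$, she obtains regret $\tilde O(n^{1/3})$ under smoothness and margin conditions. Such models allow faster rates than ours. Our guarantee assumes no model, allows any finite family of overlapping plans, and holds for all budgets together.

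In *apple tasting* [12], a learner sees the label of an item only if it accepts the item. Raman et al. [18] obtain square-root agnostic regret in the online setting. Devale et al. [5] show that the agnostic regret is $\tilde\Theta(\sqrt{nd})$ for VC dimension $d$ when the learner chooses the order of a pool. These are the closest assumption-free results that we know. They allow adaptive adversaries, but they concern one fixed tradeoff between the two kinds of error and have no budget. For fixed labels, inequality (4) in the appendix gives a guarantee of this type at every threshold $\theta_k$, in one run and with nested accepted sets.

An *omnipredictor* [11] is a single predictor that competes with a class under many losses. Okoroafor et al. [16] obtain near-optimal rates for omniprediction, and Noarov and Roth [15] treat deterministic predictors. In that work, every training label is observed. Here a label is seen only through an irrevocable download, which counts against every later budget. To our knowledge, Theorem 1 is the first optimal-rate guarantee for all budgets under this feedback.

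Several of our tools are borrowed.

- Choosing forecasts so that bettors cannot profit is defensive forecasting [21]. Mixing two adjacent forecasts goes back to Foster [6] and is also used in [16].
- Exploring with probability inversely proportional to an estimated gap is due to Abe and Long [1]. Foster and Krishnamurthy [7] give a version with first-order bounds.
- Importance-weighted updates over a family of experts come from Auer et al. [2].
- The rate $\sqrt{n\log J}$ parallels the one for bandits with expert advice [2, 3]. Our proof of Theorem 2 takes a union bound over all observed subsets of a random code, in the spirit of the strong soft-covering argument of [10].
- Theorem 3 adapts the familiar $2/3$ exponent for two-batch bandits; see, for example, [17].

The new ingredient is the uniform postponement rule, together with the analysis that lets one set of samples serve all thresholds.

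## 6 Conclusion and future work

We showed that, within a download cycle, a crawler can compete with any finite family of plans at all budgets simultaneously. In the range of Theorem 2, its worst-case loss is within a constant factor of the best possible for a known budget. We did not optimize the constants or test the policy on Web data. Some questions remain.

- The policy needs weighted sums over the family. Can the same loss be achieved efficiently with only an oracle that finds the best plan for given page weights?
- In each cycle, our benchmark faces the same stale pages as the crawler. What is possible against a sequence of plans that creates its own history?
- Theorem 2 concerns the hardest family of a given size. Which parameter determines the optimal loss of a particular family?

## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *Proc. of ICML*, 1999.

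[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

[3] Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.

[4] J. Cho and A. Ntoulas. Effective change detection using sampling. In *Proc. of VLDB*, 2002.

[5] T. Devale, R. Phillips, and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

[6] D. P. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 29, 1999.

[7] D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *Proc. of NeurIPS*, 2021.

[8] R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal active search and surveying. In *Proc. of ICML*, 2012.

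[9] S. Gaucher. Finite continuum-armed bandits. In *Proc. of NeurIPS*, 2020.

[10] Z. Goldfeld, P. Cuff, and H. H. Permuter. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 62(7), 2016.

[11] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *Proc. of ITCS*, 2022.

[12] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161(2), 2000.

[13] A. Kolobov, S. Bubeck, and J. Zimmert. Online learning for active cache synchronization. In *Proc. of ICML*, 2020.

[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[16] P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[17] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

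[18] V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In *Proc. of COLT*, 2024.

[19] Q. Tan, Z. Zhuang, P. Mitra, and C. L. Giles. Efficiently detecting webpage updates using samples. In *Proc. of ICWE*, 2007.

[20] U. Upadhyay, R. Busa-Fekete, W. Kotłowski, D. Pál, and B. Szörényi. Learning to crawl. In *Proc. of AAAI*, 2020.

[21] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proc. of AISTATS*, 2005.

[22] Z. Xu, E. Shim, A. Tewari, and P. Zimmerman. Adaptive sampling for discovery. In *Proc. of NeurIPS*, 2022.

## A Proofs of the theorems

We use two standard inequalities [14].

- *Ville's inequality:* a nonnegative supermartingale that starts at $X_0$ ever reaches $c>0$ with probability at most $X_0/c$.
- *Pinsker's inequality:* the total variation distance between two distributions is at most $\sqrt{\mathrm{KL}/2}$, where $\mathrm{KL}$ is their Kullback–Leibler divergence.

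**Theorem 1** *With probability at least $1-\delta$, the sweep policy has $\mathrm{Loss}(R)\le71\sqrt{\mathrm{OPT}(R)L/r}\le71\sqrt{nL}$ for all $R$.* □

**Proof** The second inequality follows from $\mathrm{OPT}(R)\le R$. If $L\ge n$, then $\mathrm{Loss}(R)\le\mathrm{OPT}(R)\le\sqrt{\mathrm{OPT}(R)L/r}$ for any order. So assume $L<n$. Since $L>1$, we have
$$n/L\le K^2\le4n/L\qquad\text{and}\qquad K-1\le n.\tag{1}$$

For $2\le k\le K$, let $T_k$ be the set of pages downloaded in phases $j\ge k$. In particular, $T_K=\emptyset$. Let $v_i$ be the forecast at the visit in which page $i$ is downloaded. Lemmas 1–3, given after this proof, show that with probability at least $1-\delta$ the following statements hold for all $k\in\{2,\dots,K\}$ and all $h\in\mathcal H$.

- **(a)** No account ever exceeds $e^L$.
- **(b)** $\sum_{i\in h\setminus T_k}\ln\big(1+(x_i-\theta_k)/k\big)\le L+\ln W^+_{k,h}$, where the account is read at the start of phase $k-1$.
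- **(c)** The sum of $(k-v_i)^+$ over the pages downloaded in phases $j\ge k-1$ is at most $7n$.

We work on this event, and the rest of the argument is deterministic.

Fix $k\in\{2,\dots,K\}$ and any moment between visits in phase $k-1$, including its start and its end. Let $D$ be the set downloaded so far. Write $T=T_k\subseteq D$, $\theta=\theta_k$, and $f(A)=x(A)-\theta|A|$. For a plan $h$, put
$$C=(T\setminus h)\cup(D\setminus T).$$
Splitting $h$ into $h\cap T$ and $h\setminus T$, and splitting $D$ into $h\cap T$ and $C$, gives
$$f(h)-f(D)=f(h\setminus T)-f(C).$$

We bound the two terms using three facts:

- $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$;
- $(a-b)^2\le a+b$ for $a,b\in[0,1]$;
- $\theta n/k=kn/K^2\le kL$, by (1).

*Step 1: pages left behind.* Let $Z=f(h\setminus T)$. We have
$$\sum_{i\in h\setminus T}(x_i-\theta)^2\le\sum_{i\in h\setminus T}(x_i+\theta)\le Z+2\theta n.$$
So (a) and (b) give $2L\ge Z/k-(Z+2\theta n)/k^2$. This implies $(1-1/k)Z\le4kL$. Since $k\ge2$,
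$$f(h\setminus T)\le8kL.\tag{2}$$

*Step 2: pages downloaded.* The set $C$ consists of exactly the pages downloaded so far at visits where $W^-_{k,h}$ was active. Let $a_i=\min(\theta_{v_i-1},\theta)$ and $Y=\sum_{i\in C}(a_i-x_i)$. Then
$$\sum_{i\in C}(a_i-x_i)^2\le\sum_{i\in C}(a_i+x_i)\le2\theta n-Y.$$
By (a),
$$L\ \ge\ \ln W^-_{k,h}\ \ge\ \sum_{i\in C}\ln\Big(1+\frac{a_i-x_i}{k}\Big)\ \ge\ \frac Yk-\frac{2\theta n-Y}{k^2}.$$
Hence $(1+1/k)Y\le3kL$, and so $Y\le3kL$.

If $v_i>k$, then $a_i=\theta$. If $v_i\le k$, then $\theta-a_i=(k-v_i+1)(k+v_i-1)/K^2$. In both cases,
$$\theta-a_i\le\frac{2k}{K^2}\big((k-v_i)^++1\big).$$
By (c) and (1), $\sum_{i\in C}(\theta-a_i)\le16kn/K^2\le16kL$. Adding the bound on $Y$ gives
$$-f(C)\le19kL.\tag{3}$$

Together, (2) and (3) show that for every $h\in\mathcal H$,
$$x(h)-\theta_k|h|\ \le\ x(D)-\theta_k|D|+27kL.\tag{4}$$

*Step 3: from thresholds to budgets.* Fix $R$, and define $k$ so that the $R$-th download occurs in phase $k-1$. Take $D=D_R$ and average (4) over an optimal mixture $\alpha$. Since $\sum_h\alpha_h|h|\le R$ and $\theta_k\ge0$, we get
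$$\mathrm{Loss}(R)\le27kL.$$

Write $\Delta=\mathrm{Loss}(R)$, $V=\mathrm{OPT}(R)$, $y=kL$ and $\lambda=L/r$. We may assume $\Delta>0$, so that $x(D_R)<V$. We also have $\Delta\le V$.

For the empty plan, $C=D_R$. Thus (3) gives $\theta_kR\le x(D_R)+19y\le V+19y$. By (1),
$$\theta_kR\ge\frac{k^2LR}{4n}=\frac{y^2}{4\lambda}.$$
Hence $y\le4\lambda V/y+76\lambda$. Using $y\ge\Delta/27$ on both sides,
$$\frac{\Delta}{27}\le\frac{108\lambda V}{\Delta}+76\lambda.$$
Therefore $\Delta^2\le27(108\lambda V+76\lambda\Delta)\le4968\,\lambda V\le71^2\lambda V$. ■

In the three lemmas, time is counted in visits, and each process is held constant after its last update. Given the forecast $v$ at a visit in phase $j$, we write $p=p_v=1/(j-v+1)$ for the probability of each value of $\ell$.

**Lemma 1 (No account grows large)** *Statement (a) fails with probability at most $\delta/2$.* □

**Proof** Condition on the history before a visit to page $i$ in phase $j$. Given the forecast $v$, the expected change in the total of all accounts is $g_v(x_i)$, where
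$$g_v(z)=p_v\big[P(v)(z-\theta_v)+Q(\theta_{v-1}-z)\big].$$
The function $g_v$ is affine with slope $\sigma(v)$. It is nonpositive on $[\theta_{v-1},\theta_v]$, because $P(v)$ and $Q$ are nonnegative.

If $u=1$, then $g_1(0)\le0$ and $\sigma(1)\le0$. So $g_1\le0$ on all of $[0,1]$.

If $u>1$, the forecast mixes $g_{u-1}$ and $g_u$ with weights that make the slope zero. Both functions are nonpositive at $\theta_{u-1}$, so the mixture is a nonpositive constant.

The total is therefore a nonnegative supermartingale. It starts at $2(K-1)|\mathcal H|\le2n|\mathcal H|=(\delta/2)e^L$. Since all accounts are positive, Ville's inequality completes the proof. ■

**Lemma 2 (Downloads represent postponed pages)** *Statement (b) fails with probability at most $\delta/4$.* □

**Proof** For $k=K$, every term on the left of (b) is nonpositive and $W^+_{K,h}=1$, so (b) holds. Fix $k\le K-1$ and $h$, and write $\theta=\theta_k$.

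Say that a page *drops* when a visit to it in a phase $j\ge k$ draws $\ell<k$. Every page starts at level $K-1\ge k$. So by the end of phase $k$, each page outside $T_k$ has dropped exactly once, and no page in $T_k$ has dropped. Define
$$X=\frac1{W^+_{k,h}}\prod_{i\in h\text{ dropped so far}}\Big(1+\frac{x_i-\theta}{k}\Big).$$
This process is positive and starts at 1. We show that it is a supermartingale.

It can change only at a visit with $i\in h$ and $v<k\le j$. Condition on the history and on such a forecast $v$, and put $\mu=(k-v)/k\in(0,1)$. Then $\theta_v=(1-\mu)^2\theta$, and the up factor is $\Phi(x_i)$, where
$$\Phi(z)=1+\frac{\mu}{1-\mu}(z-\theta_v).$$
The page is downloaded with probability $p$, and it drops with probability $(k-v)p$. These events are disjoint, so the expected multiplier of $X$ is
$$1+p\Big[\frac1{\Phi(x_i)}-1+\mu(x_i-\theta)\Big].$$
This is at most 1 provided that
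$$\Phi(z)\ \ge\ \frac1{1-\mu(z-\theta)}\qquad\text{for all }z\in[0,1].\tag{5}$$

The denominator in (5) is at least $1-\mu>0$. The left side is affine and the right side is convex, so it suffices to check the endpoints.

At $z=1$, inequality (5) says
$$\frac{\mu(1-\theta_v)}{1-\mu}\ge\frac{\mu(1-\theta)}{1-\mu(1-\theta)},$$
which holds because $\theta_v\le\theta\le1$. At $z=0$, it says
$$\mu(1-\mu)\theta\le\frac{\mu\theta}{1+\mu\theta},$$
which holds because $(1-\mu)(1+\mu\theta)\le1$.

By Ville's inequality, $X$ reaches $e^L$ with probability at most $e^{-L}$. If it does not, taking logarithms at the end of phase $k$ gives (b). There are at most $n|\mathcal H|$ pairs $(k,h)$, and $n|\mathcal H|e^{-L}=\delta/4$. ■

**Lemma 3 (Postponements pay for samples)** *Statement (c) fails with probability at most $\delta/4$.* □

**Proof** Fix $k\in\{2,\dots,K\}$ and start a process at 1. At each visit in a phase $j\ge k-1$, let $m=(k-v)^+$. Multiply the process by $1+m/k$ if $\ell=j$, and by $1-1/k$ if $\ell<k$. If both conditions hold, apply both factors.

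If $j\ge k$, the two events are disjoint and have conditional probabilities $p$ and $mp$. The expected multiplier is then exactly 1. If $j=k-1$, then $\ell<k$ always holds and $mp=1$. The expected multiplier is then $(1-1/k)(1+1/k)\le1$. So the process is a positive supermartingale, and it stays below $e^L$ except with probability $e^{-L}$.

Each page contributes the factor $1-1/k$ at most twice: once in the phases $j\ge k$ and once in phase $k-1$. We have $\ln(1+z)\ge z\ln2$ on $[0,1]$, and $-\ln(1-z)\le2z\ln2$ on $[0,1/2]$. Hence the sum $S$ in statement (c) satisfies
$$\frac{\ln2}{k}\,S\ \le\ L+2n\cdot\frac{2\ln2}{k}.$$
By (1), $kL\le2\sqrt{nL}\le2n$. Thus $S\le2n/\ln2+4n\le7n$. A union bound over $k$ gives failure probability at most $ne^{-L}\le\delta/4$. ■

**Theorem 2** *Let $R\le n/2$, $J\ge(80n)^2$ and $(\ln J)/r\le V\le R$. There are $J$ plans of size $R$ such that every policy has $\mathbb E\,\mathrm{Loss}(R)\ge\frac1{300}\sqrt{V\ln J/r}$ on some $x\in\{0,1\}^n$ with $\mathrm{OPT}(R)\le V$.* □

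**Proof** Let
$$b=\lfloor n/R\rfloor\ge2,\qquad\beta=\frac V{16R}\le\frac1{16},\qquad\varepsilon=\frac12\sqrt{\frac{b\ln J}{V}}\le\frac12,\qquad\Gamma=\sqrt{Vb\ln J}.$$
Fix $R$ disjoint blocks of $b$ pages each. A *transversal* is a set consisting of one page from each block.

For a transversal $h$, let $\Pr_h$ be the distribution in which pages change independently, with probability $\beta(1+\varepsilon)$ in $h$ and probability $\beta$ elsewhere. Under $\Pr_0$, all pages change independently with probability $\beta$.

An *outcome* is a pair $z=(A,y)$ with $|A|=R$ and $y\in\{0,1\}^A$. There are at most $3^n$ outcomes. Call $z$ *light* if $y$ has at most $V$ ones. Define
$$w_i=\begin{cases}1+\varepsilon&\text{if }i\in A,\ y_i=1,\\[2pt] 1-\varepsilon\beta/(1-\beta)&\text{if }i\in A,\ y_i=0,\\[2pt] 1&\text{if }i\notin A.\end{cases}$$
All $w_i$ lie in $[29/30,\,3/2]$. Put $w_h(z)=\prod_{i\in h}w_i$, and let $\bar w(z)$ be its mean over a uniformly random transversal $h$. Finally, let
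$$Y_h(z)=\frac{w_h(z)}{\bar w(z)}\cdot\frac{|A\setminus h|}{R}.$$

*Step 1: two moments.* Fix a light outcome $z$, and let $h$ be a uniformly random transversal. Reweighting $h$ by $w_h/\bar w$ selects a page of each block with probability proportional to $w_i$. Each page is then selected with probability at most
$$\frac{3/2}{3/2+29/30}<\frac23.$$
Hence $\mathbb E_hY_h(z)\ge1/3$.

Since $z$ is light,
$$\sum_i(w_i-1)^2\le\varepsilon^2V+\frac{R\varepsilon^2\beta^2}{(1-\beta)^2}\le\frac{226}{225}\,\varepsilon^2V.$$
For a uniformly random page of one block, $w_i$ has mean at least $29/30$ and variance at most $\frac1b\sum_{i\in\text{block}}(w_i-1)^2$. The blocks are independent, so
$$\mathbb E_hY_h(z)^2\le\frac{\mathbb E_hw_h^2}{\bar w^2}=\prod_{\text{blocks}}\Big(1+\frac{\text{variance}}{\text{mean}^2}\Big)\le\exp\Big(\frac{2\varepsilon^2V}{b}\Big)=\sqrt J.$$

*Step 2: choosing the family.* Let $Y_1,\dots,Y_J$ be independent copies of a nonnegative variable $Y$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and the exponential Markov inequality give, for $s>0$,
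$$\Pr\Big\{\frac1J\sum_mY_m\le\mathbb EY-s\Big\}\le\exp\Big(-\frac{Js^2}{2\,\mathbb EY^2}\Big).$$
Draw transversals $h_1,\dots,h_J$ independently and uniformly, and take $s=1/6$. For each light $z$, the bound is at most $e^{-\sqrt J/72}<3^{-n}$. So we can fix $h_1,\dots,h_J$ such that
$$\frac1J\sum_mY_{h_m}(z)\ge\frac16\qquad\text{for every light }z.\tag{6}$$
These are the non-empty plans. They all have size $R$, so $\mathrm{OPT}(R)=\max_mx(h_m)$.

*Step 3: the average loss.* Fix a deterministic policy. The event that its first $R$ downloads produce the outcome $z=(A,y)$ is either empty or equal to the event $\{x|_A=y\}$. Therefore $\Pr_h(z)=\Pr_0(z)\,w_h(z)$.

Under $\Pr_h$, the value of a page not yet downloaded is independent of all earlier observations. So the expected value of $x(D_R)$ is $\beta R+\beta\varepsilon\,\mathbb E|D_R\cap h|$, which is at most $V/8$. It also follows that
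$$\mathbb E\big[x(h)-x(D_R)\big]=\beta\varepsilon\,\mathbb E|D_R\setminus h|.$$
By Markov's inequality, the outcome is light with probability at least $7/8$ under every $\Pr_h$. Averaging over all transversals gives $\sum_{z\text{ light}}\Pr_0(z)\,\bar w(z)\ge7/8$.

Now choose $m$ uniformly and draw $x$ from $\Pr_{h_m}$. Since $\mathrm{OPT}(R)\ge x(h_m)$, inequality (6) yields
$$\mathbb E\,\mathrm{Loss}(R)\ \ge\ \beta\varepsilon R\sum_z\Pr\nolimits_0(z)\,\bar w(z)\,\frac1J\sum_mY_{h_m}(z)\ \ge\ \frac{\varepsilon V}{16}\cdot\frac78\cdot\frac16\ =\ \frac{7\,\Gamma}{1536}\ \ge\ \frac{\Gamma}{220}.$$

*Step 4: enforcing $\mathrm{OPT}(R)\le V$.* Under any $\Pr_h$, the yield of a fixed plan is a sum of independent Bernoulli variables with total mean at most $V/8$. The expectation of its exponential is at most $e^{(e-1)V/8}\le e^{V/4}$. Since $V\ge2\ln J$, the yield exceeds $V$ with probability at most $e^{-3V/4}\le J^{-3/2}$.

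So $\mathrm{OPT}(R)>V$ has probability at most $J^{-1/2}\le1/(80n)$. The loss never exceeds $R\le n/2$, so this event contributes at most $1/160$ to the expected loss.

We have $\Gamma\ge b\ln J\ge20$ and $b\ge2/(3r)$. Therefore
$$\mathbb E\big[\mathrm{Loss}(R)\,\mathbf 1\{\mathrm{OPT}(R)\le V\}\big]\ \ge\ \frac\Gamma{220}-\frac\Gamma{3200}\ \ge\ \frac\Gamma{240}\ \ge\ \frac1{300}\sqrt{\frac{V\ln J}{r}}.$$
The distribution of $x$ does not depend on the policy, so averaging extends this bound to randomized policies. For each policy, some $x$ with $\mathrm{OPT}(R)\le V$ then has at least this expected loss. ■

**Theorem 3** *With an even number $M$ of sites of $N$ pages each, $R=n/2$, and all unions of sites as plans, every two-stage policy has $\mathbb E\,\mathrm{Loss}(R)\ge MN^{2/3}/32$ for some $x\in\{0,1\}^n$.* □

**Proof** Pair the sites, and let an independent fair coin choose a *good* site in each pair. For a parameter $\varepsilon\in(0,1]$, let pages change independently, with probability $(1+\varepsilon)/2$ in good sites and $(1-\varepsilon)/2$ in the others. The union $h$ of the good sites is a plan of size $R$. As in Step 3 of the previous proof,
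$$\mathbb E\,\mathrm{Loss}(R)\ \ge\ \varepsilon\,\mathbb E|D_R\setminus h|\ =\ \frac\varepsilon2\,\mathbb E|D_R\,\triangle\,h|.\tag{7}$$
Let $Ms$ be the expected size of the sample set. It does not depend on $\varepsilon$.

If $s\ge N^{2/3}$, take $\varepsilon=1$. The sample set is independent of the coins, so half of it lies outside $h$ in expectation. By (7), the expected loss is at least $MN^{2/3}/2$.

Otherwise, take $\varepsilon=N^{-1/3}/4$. Let $s_a$ be the expected number of samples in pair $a$. The average of $s_a$ over the pairs is $2s$.

Consider the joint law of the policy's internal randomness and its sample values, under each of the two results of coin $a$. The divergence between these two laws is
$$s_a\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\ \le\ 4\varepsilon^2s_a.$$
The set $D_R$ is a function of these data. By Pinsker's inequality, its two laws are within total variation distance $\tau_a\le\varepsilon\sqrt{2s_a}$.

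For any fixed set, its symmetric differences with the two sites of the pair, counted within the pair, have sizes that add up to $2N$. So pair $a$ contributes at least $N(1-\tau_a)$ to $\mathbb E|D_R\triangle h|$. By concavity, the average of $\tau_a$ is at most $2\varepsilon\sqrt s\le1/2$. Now (7) gives
$$\mathbb E\,\mathrm{Loss}(R)\ \ge\ \frac\varepsilon2\cdot\frac M2\cdot\frac N2\ =\ \frac{MN^{2/3}}{32}.$$
In either case, some $x$ has expected loss at least this average. ■
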